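\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{Cost}
\DeclareMathOperator{\risk}{Risk}
\allowdisplaybreaks

\title{When is adaptation free in kernel regression?\\
Nearly matching bounds on the number of kernel evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

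\begin{document}
\maketitle

\begin{abstract}
Early stopping aims to adapt to unknown smoothness at the computational cost of an oracle who knows it. We determine when this is possible in random design regression with a bounded kernel, for algorithms that see the inputs only through kernel evaluations and pay for each of them. Let the eigenvalues be at most of order $j^{-\alpha}$ with $\alpha>1$, let the source parameter $r$ lie in $[r_0,r_1]$ with $r_0\ge1/2$, and put $e(r)=1/(2\alpha r+1)$. Up to logarithmic factors, the worst-case number of evaluations needed to attain the minimax rate is $n^{1+e(r)}$ if $r$ is known, and $n^{1+e(r)}+n^{1+e(r_0)/2}$ if it is not. Adaptation is therefore free exactly for $r\le 2r_0+1/(2\alpha)$, the range on which Celisse and Wahl proved their smoothed discrepancy principle to be rate-optimal. The lower bounds hold for all randomized algorithms with sequentially chosen evaluations. The upper bound comes from a stopping rule computed on subsamples. It needs neither $\alpha$ nor the noise variance, and it satisfies an oracle-type inequality for every bounded kernel.
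\end{abstract}

\section{Introduction}

\subsection{State of the art}

The regularization parameter of a kernel method can be chosen in a statistically optimal way by validation \cite{CY} or by Lepskii's method \cite{BMM}. These procedures compute every candidate estimator, including the expensive ones that are needed only for the roughest admissible functions. Early stopping is an attempt to avoid this work. Ideally, a stopping rule would match an oracle who knows the smoothness both in risk and in cost.

Raskutti, Wainwright and Yu \cite{RWY} gave a rule that adapts to the eigenvalues of the kernel. Blanchard, Hoffmann and Rei\ss{} \cite{BHRa,BHRb} showed in the Gaussian sequence model that monitoring the residuals also gives adaptation to the smoothness, over a limited range. Celisse and Wahl \cite{CW} brought this approach to kernel regression with random design. Suppose that the eigenvalues decay like $j^{-\alpha}$ and that the source parameter $r$ is known to be at least $r_0\ge1/2$. They prove that a smoothed discrepancy principle attains the minimax rate for
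\begin{equation}\label{eq:range}
r_0\le r\le 2r_0+\frac1{2\alpha}.
\end{equation}
Other ways of smoothing the residuals are studied in \cite{St,AC}. Recent work treats fully adaptive rules and random features \cite{NM,WCW}, and stochastic gradient descent \cite{JPS}.

A bound on the stopping time does not settle the computational question, because the stopping criterion has its own cost. The criterion of \cite{CW}, for instance, involves the whole kernel matrix. This leaves two questions. How much computation does adaptation require? And does the interval \eqref{eq:range} describe the learning problem, or only one rule?

\subsection{Contributions}

We answer both questions in the inner case $r\ge1/2$, with cost measured by the number of kernel evaluations.

First, we construct a stopping rule that attains the optimal bound on bias plus variance, up to a constant factor and an additive term of order $(\log n)^8/n$ (Theorem~\ref{thm:upper}). This holds for every bounded kernel and every $r$ in a given interval $[r_0,r_1]$. The remainder term that restricts the adaptation range in \cite{CW} no longer appears in the risk. It appears in the cost instead.

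Second, we show that this term cannot be removed in the worst case over kernels with polynomial eigenvalue decay (Theorem~\ref{thm:lower}). The lower bound applies to every algorithm that accesses the inputs through kernel evaluations. The evaluated pairs may depend on the responses and on all earlier answers, and the output is arbitrary.

Together, the two results show that \eqref{eq:range} is exactly the set of smoothness parameters at which an adaptive algorithm can match the cost of the oracle, up to logarithmic factors (Corollary~\ref{cor:main}).

\subsection{Outline}

Section~\ref{sec:setting} introduces the model and reviews earlier cost bounds. Section~\ref{sec:upper} presents the stopping rule, and Section~\ref{sec:lower} the lower bound. Their proofs are in Sections~\ref{sec:pupper} and~\ref{sec:plower}. The appendix lists the known results that we use.

\section{Kernel evaluations and early stopping}\label{sec:setting}

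\subsection{Regression model and reproducing kernel}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ has law $\rho$ and $Y=f(X)+\epsilon$. Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\HH$, and write $k_x=k(x,\cdot)$.

\begin{assumption}
Almost surely,
\begin{gather}
\E(\epsilon\mid X)=0,\qquad \E(\epsilon^2\mid X)\le\sigma^2,\tag{\textbf{Var}}\label{Var}\\
k(X,X)\le1.\tag{\textbf{BdK}}\label{BdK}
\end{gather}
\end{assumption}

Let $S_\rho:\HH\to L^2(\rho)$ be the inclusion. The operators $\Sigma=S_\rho^*S_\rho=\E[k_X\otimes k_X]$ and $L_\rho=S_\rho S_\rho^*$ have the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. The effective dimension is $\NN(t)=\tr(\Sigma(\Sigma+t^{-1})^{-1})$.

\begin{assumption}
For some $r\ge1/2$ and $R>0$,
\begin{equation}
f=L_\rho^rg\quad\text{with}\quad\|g\|_\rho\le R.\tag{\textbf{SC}}\label{SC}
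\end{equation}
\end{assumption}

Rates are stated under the further condition that, for some $\alpha>1$ and $L>0$,
\begin{equation}
\lambda_j\le Lj^{-\alpha}\quad\text{for all }j\ge1.\tag{\textbf{PolDec}}\label{PolDec}
\end{equation}
For fixed $\sigma,R,L>0$, let $\mathcal P(\alpha,r)$ be the class of all kernels and laws of $(X,Y)$ satisfying these four conditions. Put
\[
e(r)=\frac1{2\alpha r+1}.
\]
The minimax rate for the squared $L^2(\rho)$ error over $\mathcal P(\alpha,r)$ is $n^{e(r)-1}$ \cite{CDV,BM}. One may think of $n^{e(r)}$ as the number of coefficients that an oracle estimates.

\subsection{Algorithms and their cost}

\begin{definition}\label{def:alg}
Let $X_0\sim\rho$ be an independent test input. An \emph{algorithm} receives $Y_1,\dots,Y_n$ and may use internal randomness. It selects pairs $i,j\in\{0,\dots,n\}$ one at a time, possibly with $i=j$, and is told $k(X_i,X_j)$. It then halts and returns a number $\hat Y$. Each choice may be any measurable function of the information available at that time. We write $\cost$ for the number of distinct pairs evaluated, and $\risk=\E(\hat Y-f(X_0))^2$.
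\end{definition}

If $\hat Y=\hat f(X_0)$ for an estimator $\hat f$ built from the sample, then $\risk=\E\|\hat f-f\|_\rho^2$. Evaluating a kernel expansion at $X_0$ costs at most $n$. The definition thus covers spectral filters, Nystr\"om methods, stochastic gradient methods, divide-and-conquer schemes and greedy methods, with any tuning rule based on responses and kernel values.

\subsection{Cost bounds in related works}

For known $r\in[1/2,1]$, the Nystr\"om method attains the minimax rate with about $n^{e(r)}$ centers \cite{RCR}. Suitable centers can be found cheaply \cite{MM,RCCR}, so about $n^{1+e(r)}$ evaluations suffice. Validating such estimators over all $r\ge r_0$ takes about $n^{1+e(r_0)}$ evaluations, whatever the true smoothness.

Lower bounds on kernel evaluations were proved by Cesa-Bianchi, Mansour and Shamir \cite{CMS} and by Fernandez, Woodruff and Yasuda \cite{FWY}. They concern the approximate solution of a given learning problem, such as ridge regression with a given penalty. We know of no earlier lower bound for the cost of adaptation in this model.

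The closest statistical result is in \cite{BHRb}. There, singular vectors of a $D$-dimensional inverse problem are revealed in order and the residual norm is available for free. Residual-based stopping cannot adapt when the oracle index is much smaller than $\sqrt D$, and a two-step procedure adapts after computing at least about $\sqrt D$ singular vectors. Our cost formula has the same shape, with $D=n^{e(r_0)}$. In our setting, however, the residual norm in the relevant $D$-dimensional space has to be paid for, and the algorithm need not follow any prescribed path.

\subsection{Subsampled discrepancies: Motivation}

To decide whether $p$ further coefficients are worth estimating, one has to detect a residual signal of squared norm $p/n$ in dimension $p$. Testing is easier than estimation \cite{IS,KV}: about $n/\sqrt p$ observations suffice. At $p$ evaluations per observation, the decision costs $n\sqrt p$, while the fit costs $np$. The largest dimension to be examined is $p=n^{e(r_0)}$. This suggests the cost $n^{1+e(r)}+n^{1+e(r_0)/2}$.

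One could hope to do better by using all observations and only a few centers. For a flat spectrum this works, since a few columns of the kernel matrix already detect the signal. Our lower bound therefore hides the signal behind irrelevant features at every dyadic scale. For the resulting kernel, $Q$ evaluations carry roughly as much information as $Q/p$ complete observations, however they are distributed.

\subsection{Further notation}

We put $\ell=\lceil\log n\rceil$ and $N(t)=\NN(t)+\ell^8$. The function $N(t)$ is nondecreasing and $N(t)/t$ is nonincreasing. A \emph{scale} is a number in $\{1,2,4,\dots\}$. Without a subscript, $\|\cdot\|$ is the norm of $\HH$ or an operator norm, and $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ may change between occurrences and depend on $\sigma,R,r_1$. In Section~\ref{sec:plower} they may depend on all fixed parameters of Theorem~\ref{thm:lower}. Throughout, $n$ is sufficiently large in terms of the same quantities.

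\section{A subsampled discrepancy principle: Upper bound}\label{sec:upper}

The algorithm is given two numbers $1/2\le r_0\le r_1$. Below, $C_0$ is a sufficiently large absolute integer. The second half of the sample is reserved for the final fit. All other batches and blocks are disjoint parts of the first half. Together they contain $O(n/\ell)$ observations.

\subsection{Centers and multilevel estimators}

We select centers by adaptive sampling, an idea from \cite{DRVW}, with batch sizes growing as in \cite{RCCR}. Start with no centers and $P_1=0$. At scale $s\ge2$, examine $C_0s\ell$ inputs and make each of them a center with probability $\|(I-P_{s/2})k_X\|^2$. Let $m_s$ be the total number of centers so far, and let $P_s$ project onto the span of their kernel functions. Given the kernel matrix of the centers, computing
\[
z_s(x)=P_sk_x
\]
takes $m_s$ evaluations.

At each scale $s\ge1$, take another batch of $C_0s\ell$ inputs. Let $\hat\Sigma_s$ and $\hat\vartheta_s$ be the batch means of $z_s(X)\otimes z_s(X)$ and $\|k_X-z_s(X)\|^2$, and put
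\[
\hat N_s=\tr\big(\hat\Sigma_s(\hat\Sigma_s+s^{-1})^{-1}\big)+s\hat\vartheta_s+\ell^8.
\]
The construction ends at the first scale $T$ with $T\hat N_T\ge n$. This mirrors the data-driven emergency stop of \cite{CW}. Note that $T\le2n/\ell^8$. Let $\HH_T$ be the range of $P_T$.

Our estimators use coarse features on all observations and finer features on fewer of them, as in multilevel Monte Carlo \cite{Gi}. Fix a scale $t\le T$ and a block of $\nu$ observations, numbered $1,\dots,\nu$. For scales $s\in[t,T]$ put $\nu_s=\min(\nu,\lceil\ell^2\nu t/s\rceil)$. The \emph{multilevel average} of functions $G_s(x,y)$ is
\begin{equation}\label{eq:ml}
\frac1\nu\sum_{i\le\nu}G_t(X_i,Y_i)+\sum_{t<s\le T}\frac1{\nu_s}\sum_{i\le\nu_s}(G_s-G_{s/2})(X_i,Y_i).
\end{equation}
It is unbiased for $\E G_T(X,Y)$.

\begin{definition}[Multilevel iterated Tikhonov estimator]
Let $\hat A$ and $\hat b$ be the multilevel averages of $z_s(x)\otimes z_s(x)$ and $yz_s(x)$. With $q=\lceil r_1\rceil$, define $\hat f_{t,\nu}=\hat h_q\in\HH_T$ by
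\begin{equation}\label{eq:tik}
\hat h_0=0,\qquad(\hat A+t^{-1})\hat h_j=\hat b+t^{-1}\hat h_{j-1},\quad 1\le j\le q.
\end{equation}
If the system is singular, set $\hat f_{t,\nu}=0$.
\end{definition}

\subsection{The stopping rule}

For $r\ge1/2$, let $t_r\le T$ be the first scale $t$ with $t^{2r}\hat N_t\ge n$. For scales $t<s\le t_{r_0}$ put
\[
\nu(s)=\big\lceil n\ell^2\hat N_s^{-1/2}\big\rceil.
\]
Compute $\hat f_{s,\nu(s)}-\hat f_{t,\nu(s)}$ on two disjoint blocks, and call the results $\Delta$ and $\tilde\Delta$. Let $\hat D_{t,s}$ be the median of $C_0\ell$ independent copies of
\[
\ip{\Delta}{(\hat\Sigma_T+T^{-1})\tilde\Delta}.
\]
Initial segments of the same $2C_0\ell$ blocks, each of size $\lceil n/\ell^2\rceil$, serve for all pairs $(t,s)$.

At the population level, $\Delta$ is the residual of the fit at scale $t$, smoothed at scale $s$. Using two independent blocks removes the leading contribution of the noise, so $\sigma^2$ need not be known. The comparison across scales follows Lepskii \cite{Le}.

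\begin{definition}[Stopping rule]\label{def:rule}
Let $\tau$ be the smallest scale $t\le t_{r_0}$ such that
\[
\hat D_{t,s}\le\hat N_s/n\qquad\text{for all scales }s\in(t,t_{r_0}].
\]
Compute $\hat f=\hat f_{\tau,\lfloor n/2\rfloor}$ on the reserved half of the sample, and return $\hat f(X_0)$ truncated to $[-n,n]$.
\end{definition}

\subsection{Main result}

Define
\[
\varepsilon_n(r)=\inf_{t>0}\Big\{t^{-2r}+\frac{\NN(t)}n\Big\}+\frac{(\log n)^8}n.
\]

\begin{thm}\label{thm:upper}
Suppose that \eqref{Var}, \eqref{BdK} and \eqref{SC} hold with $1/2\le r_0\le r\le r_1$. There are $C$ and $n_0$, depending only on $\sigma,R,r_1$, such that for $n\ge n_0$ the algorithm of Definition~\ref{def:rule} satisfies
\[
\risk\le C\varepsilon_n(r),\qquad
\E\cost\le C(\log n)^{10}\,n^2\Big(\varepsilon_n(r)+\sqrt{\varepsilon_n(r_0)/n}\Big).
\]
\end{thm}

For $r_0=1/2$, the expression in parentheses is, up to logarithmic terms, the \emph{risk} bound of \cite[Theorem~6]{CW}. That result assumes a known variance, sub-Gaussian noise and an effective rank condition. None of these is needed here. On the other hand, it covers general spectral filters, whereas we use one specific estimator.

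\section{The cost of adaptation: Lower bound}\label{sec:lower}

\subsection{Main result}

\begin{thm}\label{thm:lower}
Fix $\alpha>1$, $r\ge1/2$, $\sigma,R,L>0$ and $\kappa\ge0$. There is a $\kappa'$ such that, for every sufficiently large $n$, some kernel and design satisfying \eqref{BdK} and \eqref{PolDec} have the following property under independent $N(0,\sigma^2)$ noise. If an algorithm has
\[
\risk\le(\log n)^\kappa\,n^{e(r)-1}\qquad\text{for all $f$ satisfying \eqref{SC},}
\]
then
\begin{enumerate}
\item[(i)] for some such $f$, we have $\PP\big(\cost>n^{1+e(r)}(\log n)^{-\kappa'}\big)\ge1/2$;
\item[(ii)] for $f=0$, we have $\PP\big(\cost>n^{1+e(r)/2}(\log n)^{-\kappa'}\big)\ge1/2$.
\end{enumerate}
The algorithm may depend on the kernel, the design distribution and all parameters.
\end{thm}

Part (ii) is the obstruction to free adaptation, because $f=0$ belongs to every smoothness class.

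Call a sequence of algorithms \emph{rate-optimal} on $\mathcal P(\alpha,r)$ if its maximal risk there is at most $n^{e(r)-1}$ times a fixed power of $\log n$, for large $n$.

\begin{corollary}\label{cor:main}
Let $\alpha>1$ and $1/2\le r_0\le r\le r_1$. Up to logarithmic factors, the smallest attainable value of $\sup_{\mathcal P(\alpha,r)}\E\cost$ is
\begin{enumerate}
\item[(a)] $n^{1+e(r)}$, among algorithms that are rate-optimal on $\mathcal P(\alpha,r)$;
\item[(b)] $n^{1+e(r)}+n^{1+e(r_0)/2}$, among algorithms that are rate-optimal on $\mathcal P(\alpha,r')$ for every $r'\in[r_0,r_1]$.
\end{enumerate}
One algorithm attains (b) for all $r\in[r_0,r_1]$ and all $\alpha>1$, with no logarithmic loss in the risk. The exponents in (a) and (b) agree if and only if $r\le2r_0+1/(2\alpha)$.
\end{corollary}

\begin{proof}
Under \eqref{PolDec} we have $\NN(t)\le Ct^{1/\alpha}$, so $\varepsilon_n(r)=O(n^{e(r)-1})$. Theorem~\ref{thm:upper} gives the upper bound in (b), and the one in (a) by taking $r_0=r$. The lower bounds follow from Theorem~\ref{thm:lower}(i) at $r$ and Theorem~\ref{thm:lower}(ii) at $r_0$. Finally, $e(r)\ge e(r_0)/2$ means $2\alpha r+1\le4\alpha r_0+2$.
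\end{proof}

\subsection{Discussion}

\begin{example}
Take $\alpha=2$ and $r_0=1/2$. Validation over Nystr\"om estimators costs about $n^{4/3}$ evaluations. The optimal adaptive cost is $n^{1+1/(4r+1)}$ for $r\le5/4$, the same as for the oracle. For $r>5/4$ it stays at $n^{7/6}$, while the exponent of the oracle decreases to $1$.
\end{example}

The results count kernel evaluations and make no claim about arithmetic operations. The lower bound is a worst-case statement, and its hard instance depends on $n$. It does not exclude faster methods that read the inputs directly and exploit the structure of a particular kernel. The outer case $r_0<1/2$ remains open.

\section{Proofs for the upper bound}\label{sec:pupper}

\subsection{The centers}

Put $\Sigma_s=P_s\Sigma P_s$ and $\vartheta_s=\tr((I-P_s)\Sigma)$. There are at most $2\ell$ scales up to $T$.

\begin{lemma}\label{lem:centers}
With probability at least $1-n^{-4}$, for all scales $s\le T$,
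\begin{gather}
\|\Sigma^{1/2}(I-P_s)\|^2\le1/s,\qquad\vartheta_s\le2\NN(s)/s,\qquad m_s\le C\ell^2N(s),\label{eq:c1}\\
\tfrac12(\Sigma_s+s^{-1})\preceq\hat\Sigma_s+s^{-1}\preceq\tfrac32(\Sigma_s+s^{-1}),\qquad cN(s)\le\hat N_s\le CN(s).\label{eq:c2}
\end{gather}
On this event $cn\le TN(T)\le Cn$ and $T^2\ge cn$, and the construction costs at most $C\ell^3n$.
\end{lemma}

\begin{proof}
We argue by induction on $s$, conditionally on the earlier batches. Each probabilistic statement below fails with probability at most $n^{-5}$ if $C_0$ is large.

The first bound holds at $s=1$ by \eqref{BdK}. For $s\ge2$, let $u$ be the normalization of $(I-P_{s/2})k_X$ if $X$ is accepted, and let $u=0$ otherwise. Then $\Gamma:=\E[u\otimes u]=(I-P_{s/2})\Sigma(I-P_{s/2})$. Applying \eqref{eq:bern} to $(\Gamma+s^{-1})^{-1/2}u$ gives $\Gamma\preceq2\hat\Gamma+s^{-1}$, where $\hat\Gamma$ is the batch mean of $u\otimes u$. If $P_sh=0$, then $\hat\Gamma h=0$. Hence $\ip h{\Sigma h}=\ip h{\Gamma h}\le\|h\|^2/s$.

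It follows that the $j$th eigenvalue of $(I-P_s)\Sigma(I-P_s)$ is at most $\min(\lambda_j,1/s)$. This gives the bound on $\vartheta_s$. The number of new centers is binomial with mean $C_0s\ell\vartheta_{s/2}\le4C_0\ell\NN(s)$, so it is at most $C\ell N(s)$. Summing over scales bounds $m_s$.

The operator inequalities in \eqref{eq:c2} follow from \eqref{eq:bern}. They show that $\hat N_s-\ell^8$ is within a factor $2$ of the batch mean of
\[
\chi=\|(\Sigma_s+s^{-1})^{-1/2}z_s(X)\|^2+s\|k_X-z_s(X)\|^2\in[0,s].
\]
The ordered eigenvalues of $\Sigma_s$ are at most those of $\Sigma$, and the differences sum to $\vartheta_s$. The function $x\mapsto x/(x+s^{-1})$ is increasing and $s$-Lipschitz. Thus $\NN(s)\le\E\chi\le3\NN(s)$. By Bernstein's inequality, the batch mean lies in $[\E\chi/2-1,2\E\chi+1]$. This proves \eqref{eq:c2}.

The definition of $T$ now gives $cn\le TN(T)\le Cn$. Since $N(T)\le T+\ell^8$, also $T^2\ge cn$. Finally, at most $CT\ell$ inputs are examined, each with at most $m_T+1$ evaluations.
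\end{proof}

For the rest of the section we condition on the batches used in this construction and assume that the event of Lemma~\ref{lem:centers} holds. On $\HH_T$ define $\ip h{h'}_T=\ip h{(\Sigma_T+T^{-1})h'}$. Then $\|h\|_\rho\le\|h\|_T$.

\subsection{Bounds for the bias and variance parts}

Let $h_0,\dots,h_q$ solve \eqref{eq:tik} with $\hat A$ and $\hat b$ replaced by their means $\Sigma_T$ and $b=P_TS_\rho^*f$. Put $f_t=h_q$. On $\HH_T$ we use the operators
\[
B=(\Sigma_T+t^{-1})^{-1/2},\qquad W=(\Sigma_T+T^{-1})^{1/2}B^2.
\]
They satisfy $\|Wh\|\le\|Bh\|\le\sqrt t\,\|h\|$ and $\|h\|_T\le\|B^{-1}h\|$.

\begin{lemma}\label{lem:bias}
There is an $f^\circ\in\HH_T$ such that, for all scales $t\le T$,
\[
\|f-f^\circ\|_\rho^2+\|f_t-f^\circ\|_T^2\le C(t^{-2r}+n^{-1}),\qquad\max_j\|h_j\|\le C.
\]
\end{lemma}

\begin{proof}
The operator $L_T=S_\rho P_TS_\rho^*$ satisfies $\|L_\rho-L_T\|\le1/T$. By polar decomposition, $L_T^rg$ is represented by $f^\circ=\Sigma_T^{r-1/2}w$ with $w\in\HH_T$ and $\|w\|\le R$. By \eqref{eq:power},
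\[
\|f-f^\circ\|_\rho^2\le CT^{-2\min(r,1)}\le C(t^{-2r}+n^{-1}).
\]
Let $g_j(x)=(1-(1+tx)^{-j})/x\le\min(jt,1/x)$. Then
\[
h_j=f^\circ-(I+t\Sigma_T)^{-j}f^\circ+v_j,\qquad v_j=g_j(\Sigma_T)P_TS_\rho^*(f-f^\circ).
\]
We have $\|B^{-1}v_j\|^2\le(1+j)\|f-f^\circ\|_\rho^2$, so $\|h_j\|\le R+C\sqrt{t/T}$. Since $q\ge r$, we also have $\|B^{-1}(I+t\Sigma_T)^{-q}f^\circ\|\le Rt^{-r}$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $t\le T$ and $\nu\ge\ell^2T$. Computing $\hat f_{t,\nu}$ costs at most $C\ell^5\nu N(t)$. Moreover, $\hat f_{t,\nu}=f_t+Z+Z'$, where $\E Z=0$ and, for all $h\in\HH_T$,
\[
\E\|Z\|_T^2\le\frac{CN(t)}\nu,\qquad\E\ip Zh_T^2\le\frac{C\|h\|_T^2}\nu,\qquad\E\one_\Omega\|Z'\|_T^2\le\frac{C\ell^3n}{\nu^2}.
\]
Here $\Omega$ is an event of probability at least $1-n^{-4}$.
\end{lemma}

\begin{proof}
The cost is at most $\sum_s\nu_sm_s\le C\ell^4\nu\sum_stN(s)/s\le C\ell^5\nu N(t)$.

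\emph{Linearization.} For $s\ge t$ and $h\in\HH_T$, \eqref{eq:c1} gives $\|\Sigma^{1/2}P_sh\|^2\le2\|B^{-1}h\|^2$. Hence $\|\E[Bz_s\otimes Bz_s]\|\le2$. Apply \eqref{eq:bern} to each average in \eqref{eq:ml} and use $\nu_s\ge\nu t/s$. On an event $\Omega$ of the stated probability, $\Xi=B(\hat A-\Sigma_T)B$ satisfies
\begin{equation}\label{eq:Xi}
\|\Xi\|\le C\sum_s\sqrt{s\ell/\nu}\le C\sqrt{T\ell/\nu}\le1/2.
\end{equation}
Put $\xi_j=\hat b-b-(\hat A-\Sigma_T)h_j$ and $u_j=B^{-1}(\hat h_j-h_j)$. Subtracting the two recursions gives
\[
u_j=(I+\Xi)^{-1}(B\xi_j+t^{-1}B^2u_{j-1}).
\]
Define $Z=\sum_{j=1}^q(t^{-1}B^2)^{q-j}B^2\xi_j$, which is the value of $Bu_q$ when $\Xi$ is replaced by $0$. Since $\|t^{-1}B^2\|\le1$, induction on $j$ gives
\begin{equation}\label{eq:rem}
\|Z'\|_T\le C\|\Xi\|\sum_{j=1}^q\|B\xi_j\|\qquad\text{on }\Omega.
\end{equation}

\emph{Second moments.} The vector $\xi_j$ is the centered multilevel average of $G_s=(Y-\ip{h_j}{z_s})z_s$. Put $G_t'=G_t$, and $G'_s=G_s-G_{s/2}$ for $s>t$. We claim that, for unit vectors $v$,
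\begin{equation}\label{eq:levels}
\E\ip v{WG'_s}^2\le C\frac ts,\qquad\E\|WG'_s\|^2\le CN(t)\frac ts,\qquad\E\|BG'_s\|^2\le CN(T)\frac ts.
\end{equation}
Since $|f|\le R$ and $\|h_j\|\le C$, we have $\E[(Y-\ip{h_j}{z_s})^2\mid X]\le C$. For $s=t$, the claim follows from $\|\E[Bz_t\otimes Bz_t]\|\le2$ and $\E\|Bz_t\|^2\le2\NN(t)+2t\vartheta_t$.

For $s>t$, put $\Pi=P_s-P_{s/2}$ and $w=\Pi k_X$. Then
\[
G'_s=(Y-\ip{h_j}{z_s})w-\ip{h_j}wz_{s/2}.
\]
By \eqref{eq:c1},
\[
\E[w\otimes w]\preceq\frac2s\Pi,\qquad\E\|w\|^2\le\frac{4N(s)}s\le\frac{4N(t)}t,\qquad\|W\Pi\|^2\le\frac{3t^2}s.
\]
The first term of $G_s'$ therefore contributes at most $Ct^2/s^2$, $CN(t)t/s$ and $CN(s)t/s$ to the three moments. The second contributes at most $Ct/s$ to each, because $\|Bz_{s/2}\|^2\le t$. This proves \eqref{eq:levels}.

The choice of $\nu_s$ gives $\sum_s\sqrt{t/(s\nu_s)}\le C/\sqrt\nu$. By Minkowski's inequality, \eqref{eq:levels} thus holds with $\xi_j$ in place of $G'_s$ and $1/\nu$ in place of $t/s$. The bounds on $Z$ follow. By \eqref{eq:Xi} and \eqref{eq:rem}, $\E\one_\Omega\|Z'\|_T^2\le C\ell\,TN(T)/\nu^2$, which implies the last bound.
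\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\ip h{h'}_*=\ip h{(\hat\Sigma_T+T^{-1})h'}$. By \eqref{eq:c2}, Lemmas~\ref{lem:bias} and~\ref{lem:var} also hold for this inner product. Put $D_{t,s}=\|f_s-f_t\|_*^2$.

\emph{Accuracy of the statistics.} Fix $t<s$, and let $\nu=\nu(s)$ and $\beta=\hat N_s/(n\ell)$. Then $\nu\ge\ell^2T$. Each of $1/\nu$, $\sqrt{N(s)}/\nu$ and $\ell^3n/\nu^2$ is at most $C\beta$. By Lemma~\ref{lem:var}, we can write $\Delta=f_s-f_t+Z+Z'$ with the bounds stated there for scale $s$. Decompose the independent copy $\tilde\Delta$ in the same way. Conditioning on $\tilde Z$ gives
\[
\E\ip Z{\tilde Z}_*^2\le CN(s)/\nu^2\le C\beta^2.
\]
On the events $\Omega$, the other three products of error terms also have second moment at most $C\beta^2$. The products with $f_s-f_t$ have second moment at most $CD_{t,s}\beta$. With probability at least $3/4$, therefore,
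\[
|\ip\Delta{\tilde\Delta}_*-D_{t,s}|\le C(\sqrt{D_{t,s}\beta}+\beta).
\]
Passing to medians, with probability at least $1-n^{-4}$ we have for all pairs
\begin{equation}\label{eq:acc}
|\hat D_{t,s}-D_{t,s}|\le\frac{D_{t,s}}2+\frac{\hat N_s}{4n}.
\end{equation}

\emph{The balancing scale.} The scale $u=t_r/2$ satisfies $N(u)/n\le Cu^{-2r}$. Distinguishing $t\le u$ and $t>u$, we get $N(u)/n\le C(t^{-2r}+N(t)/n)$ for every $t>0$. Hence
\begin{equation}\label{eq:bal}
t_r^{-2r}\le\hat N_{t_r}/n\le C\varepsilon_n(r).
\end{equation}
The same holds with $r_0$ in place of $r$.

\emph{The selected scale.} We claim that \eqref{eq:acc} implies
\begin{equation}\label{eq:tau}
\|f_\tau-f\|_\rho^2+N(\tau)/n\le C\varepsilon_n(r).
\end{equation}
If $\tau=t_r$, this follows from Lemma~\ref{lem:bias} and \eqref{eq:bal}. If $\tau<t_r$, then $N(\tau)\le N(t_r)$ and $D_{\tau,t_r}\le3\hat N_{t_r}/n$, and we use the triangle inequality. If $\tau>t_r$, the bias is bounded by Lemma~\ref{lem:bias}. Moreover, the scale $\tau/2\ge t_r$ was rejected, so $D_{\tau/2,s}\ge\hat N_s/(2n)$ for some $s\ge\tau$. Lemma~\ref{lem:bias} then gives
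\[
N(\tau)/n\le N(s)/n\le C(t_r^{-2r}+n^{-1}).
\]

\emph{Risk and cost.} The final block is independent of $\tau$. Lemma~\ref{lem:var} and \eqref{eq:tau} bound the risk on the good events by $C\varepsilon_n(r)$. Truncation does not increase the error, since $|f|\le R\le n$.

The final fit costs at most $C\ell^5nN(\tau)\le C\ell^5n^2\varepsilon_n(r)$. The stopping rule uses $O(\ell^3)$ estimators, each of cost at most
\[
C\ell^5\nu(s)N(s)\le C\ell^7n\sqrt{N(t_{r_0})}\le C\ell^7n\sqrt{n\varepsilon_n(r_0)}.
\]
Constructing the centers and predicting at $X_0$ cost less. The exceptional events have probability at most $3n^{-4}$, and on them both loss and cost are at most $4n^2$.\qed

\section{Proofs for the lower bound}\label{sec:plower}

Given adaptively chosen inner products, the inputs have no tractable conditional law. We avoid this law altogether. Instead, we move the inputs along a flow that keeps every evaluated entry fixed, and we control the resulting change of density.

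\subsection{The hard instance}

Let $p$ be the largest scale not exceeding $n^{e(r)}\ell^{-\kappa-3}$, and put
\[
\lambda=\frac L{4\cdot3^{\alpha-1}}(\ell^2p)^{-\alpha},\qquad\eta^2=R^2(\lambda/2)^{2r},\qquad\gamma^2=\frac{\eta^2}{8p},\qquad\delta=\frac1{20}.
\]
Since $2\alpha r>1$,
\begin{equation}\label{eq:par}
\eta^2\ge c\ell^{\kappa+1}n^{e(r)-1},\qquad n\gamma^2\le\ell^C,\qquad p\eta^2+n\eta^4\le n^{-c}.
\end{equation}
An input $x$ consists of a vector $\phi\in\R^p$ and one block $x^d\in\R^{\ell^2d}$ for each scale $d\le p$. The kernel is
\[
k(x,\tilde x)=\lambda\Big(\ip\phi{\tilde\phi}+\sum_d\frac pd\ip{x^d}{\tilde x^d}\Big).
\]
Under $\rho$, the coordinates are independent centered Gaussian variables conditioned to lie in $[-\ell,\ell]$. Before conditioning, their variance is $1$ in $\phi$ and $1+\delta^2$ in the blocks.

We have $k(x,x)\le C\ell^5\lambda p\to0$, which gives \eqref{BdK}. The rank is at most $3\ell^2p$. Listing the blocks by increasing $d$, followed by $\phi$, shows that $\lambda_j\le4\ell^2\lambda p/j$. Together these facts give \eqref{PolDec}. The function $f_\theta(x)=\ip\theta\phi$ is an eigenfunction with eigenvalue in $[\lambda/2,\lambda]$, so it satisfies \eqref{SC} for $|\theta|\le\eta$. Let $\pi$ be $N(0,\gamma^2I_p)$ conditioned on $|\theta|\le\eta$.

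We pass to the following \emph{shift model}. The responses are independent $N(0,\sigma^2)$ variables. Put $y_i=Y_i/\sigma^2$ and $y_0=0$. Given the responses, let independently
\[
\phi_i\sim N(y_i\theta,I_p),\qquad x_i^d=a_i^d+\delta b_i^d,\qquad0\le i\le n,
\]
where $a_i^d$ and $b_i^d$ are standard Gaussian vectors. Uniformly in $|\theta|\le\eta$, the joint law of inputs and responses is within $o(1)$ in total variation of its law in the regression model. Indeed, removing the truncation changes it by $o(1)$. After that, $(\phi_i,Y_i)$ is centered Gaussian in both models, and the covariance matrices differ by $O(\eta^2)$ in Frobenius norm. The Kullback--Leibler divergence is thus $O(n\eta^4)$.

We now condition on $y$, all $a_i^d$, $\phi_0$, all $b_0^d$, and the internal randomness of the algorithm. For $I\subset\{0,\dots,n\}$, let $a_I^d$, $b_I^d$ and $\phi_I$ be the matrices with the corresponding columns. By \eqref{eq:gauss} and a union bound, with probability $1-o(1)$ the conditioned variables are \emph{typical}:
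\begin{itemize}
\item $|y_i|\le\ell$, $|\phi_0|\le2\sqrt p$ and $|b_0^d|\le1.1\,\ell\sqrt d$ for all $i$ and $d$;
\item the singular values of $a_I^d$ lie in $[0.9\,\ell\sqrt d,1.1\,\ell\sqrt d]$ whenever $1\le|I|\le d$.
\end{itemize}
Fix typical values. The remaining variable is $\omega=(\phi_i,(b_i^d)_d)_{1\le i\le n}$. Denote its law by $P_\theta$ and its density by $q_\theta$. The algorithm is now deterministic. Its \emph{transcript} is the sequence of evaluated pairs and answers.

\begin{proposition}\label{prop:info}
There is an absolute constant $C_1$ with the following property. Suppose that an algorithm always makes at most $Q$ evaluations, and that $n_Q:=C_1\ell^2Q/p\ge\ell^4$. Let $A$ be an event determined by the transcript.
\begin{enumerate}
\item[(i)] For $|\theta|\le\eta$ and $v\in\R^p$, we have $P_{\theta+v}(A)\ge P_\theta(A)-3\sqrt{n_Q}\,|v|-o(1)$.
\item[(ii)] If $n_Q\gamma^2\sqrt p\le1/\ell$, then $\int P_\theta(A)\,d\pi(\theta)\ge P_0(A)-o(1)$.
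\end{enumerate}
The $o(1)$ terms are uniform over algorithms, typical values, $A$, $\theta$ and $v$.
\end{proposition}

The next three subsections prove this proposition.

\subsection{A flow with prescribed inner products}

Let $G=G(\omega)$ be the graph of evaluated pairs, with loops allowed. Let $I_i$ be the set of neighbors of $i$. For each scale $d\le p$ put
\[
U_d=\{i\ge1:d/2<|I_i|\le d\},\qquad U_\infty=\{i\ge1:|I_i|>p\}.
\]
Counting edges gives
\begin{equation}\label{eq:count}
\sum_dd\,|U_d|\le4Q,\qquad|U_\infty|\le2Q/p.
\end{equation}

In this subsection $G$ and $d$ are fixed. We write $U=U_d$ and omit the superscript $d$. For $i\in U$ define
\[
M_i=a_{I_i}(x_{I_i}^\top a_{I_i})^{-1},\qquad\mu_i=M_i^\top b_i=(\mu_{ij})_{j\in I_i}.
\]
Given real vectors $H_i,H_i'$ indexed by $I_i$, consider the system
\begin{equation}\label{eq:flow}
\dot b_i(z)=c_i(z):=M_i(z)(H_i+zH_i'),\qquad i\in U.
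\end{equation}
The other $b_j$ stay fixed, and we set $c_j=0$ for them. By construction,
\begin{equation}\label{eq:presc}
x_j^\top c_i=H_{ij}+zH'_{ij}\qquad\text{for }i\in U,\ j\in I_i.
\end{equation}
Let $\psi(z)$ be the logarithm of the Jacobian determinant of the time-$z$ map, minus $\frac12\sum_{i\in U}(|b_i(z)|^2-|b_i(0)|^2)$. This is the logarithmic change of standard Gaussian measure along the flow. The interaction between the moving vectors is measured by
\[
Z=|U|+\max\Big\{\sum_{i\in U}\Big|\sum_{j\in I_i\cap U}\mu_{ij}u_j\Big|:\ u_j\in\mathbb C^{\ell^2d},\ |u_j|\le1\Big\}.
\]
In the statement below, $\mu_i$ and $Z$ without an argument are taken at time $0$.

\begin{lemma}\label{lem:flow}
Let $\beta>0$. Suppose that $\|b_{I_i}\|\le4\ell\sqrt d$ at time $0$ and that $|H_i|+|H'_i|/\beta\le\beta\ell\sqrt d/3$, for all $i\in U$. Then the solution of \eqref{eq:flow} and $\psi$ extend holomorphically to $|z|\le1/\beta$. On this disc,
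\begin{equation}\label{eq:stab}
|b_i(z)-b_i(0)|\le1,\qquad Z(z)\le2Z,\qquad\sum_i|\mu_i(z)-\mu_i|\le\frac{6Z}{\ell\sqrt d}.
\end{equation}
Moreover, $|\psi'(0)+\sum_i\mu_i^\top H_i|\le\beta|U|$, and
\[
|\psi''(z)|\le6\beta^2Z+\Big|\sum_i\mu_i^\top H_i'\Big|\qquad\text{for }|z|\le1/(2\beta).
\]
\end{lemma}

\begin{proof}
Transposes are taken without complex conjugation. As long as $\|b_{I_i}\|\le5\ell\sqrt d$, the smallest singular value of $x_{I_i}^\top a_{I_i}$ is at least $(0.81-5.5\delta)\ell^2d$. Hence
\[
\|M_i\|\le\frac3{\ell\sqrt d},\qquad|c_i|\le\beta\quad\text{for }|z|\le1/\beta.
\]
Each $b_i$ therefore moves by at most $1$, and each $\|b_{I_i}\|$ grows by at most $\sqrt d$. The assumed bound persists, so the solution extends along rays to the whole disc.

Differentiation gives $\dot M_i=-M_i\dot x_{I_i}^\top M_i$, and thus
\begin{equation}\label{eq:mudot}
\dot\mu_i=M_i^\top\Big(c_i-\delta\sum_{j\in I_i\cap U}\mu_{ij}c_j\Big).
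\end{equation}
The norms of the vectors in parentheses sum to at most $\beta Z(z)$. Hence $\sum_i|\dot\mu_i|\le3\beta Z(z)/(\ell\sqrt d)$. The quantity $Z-|U|$ is a seminorm of $\mu$, bounded by $\sqrt d\sum_i|\mu_i|$. Gronwall's inequality along rays yields $Z(z)\le e^{3/\ell}Z\le2Z$. This proves \eqref{eq:stab}.

Write $\psi=\psi_1-\psi_2$, where $\psi_1$ is the logarithmic Jacobian. The vector $c_i$ depends on $b_i$ only if there is a loop at $i$. In that case the trace of $\partial c_i/\partial b_i$ is $-\delta c_i^\top M_ie_i$, where $e_i$ selects the column indexed by $i$. By Liouville's formula, $\psi_1'$ is the sum of these traces. So $|\psi_1'|\le\beta|U|$ on the disc. Cauchy's estimate gives $|\psi_1''|\le2\beta^2|U|$ on the disc of half the radius.

Finally, $\psi_2'(z)=\sum_ib_i^\top c_i=\sum_i\mu_i(z)^\top(H_i+zH'_i)$. By \eqref{eq:mudot},
\[
\psi_2''(z)=\sum_ic_i^\top\Big(c_i-\delta\sum_j\mu_{ij}(z)c_j\Big)+\sum_i\mu_i(z)^\top H'_i.
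\]
The first sum has modulus at most $2\beta^2Z$. By \eqref{eq:stab} and $|H_i'|\le\beta^2\ell\sqrt d/3$, the second differs from its initial value by at most $2\beta^2Z$.
\end{proof}

\subsection{A deviation inequality for adaptively chosen graphs}

Lemma~\ref{lem:flow} is useful only if the signs of the $\mu_{ij}$ cancel. We show that the algorithm cannot prevent this cancellation. Write $Z_d$ for $Z$ at level $d$, and put
\[
\Gamma_d(s,s')=\sum_{i\in U_d}\sum_{j\in I_i}\mu_{ij}s_is'_j,\qquad\bar y_i=y_i\one\{i\notin U_\infty\}.
\]
For $K\in\{1,2\}$, let $\RR_K$ be the set of $\omega$ satisfying, for all $d$,
\begin{gather}
\max_{|I|\le d}\|b^d_I\|\le2K\ell\sqrt d,\qquad\max_{|I|\le p}\|\phi_I\|\le K\ell\sqrt p,\label{eq:R1}\\
Z_d\le40K|U_d|,\qquad|\Gamma_d(y/\ell,\bar y/\ell)|\le40K(|U_d|+|U_\infty|).\label{eq:R2}
\end{gather}

\begin{lemma}\label{lem:reg}
Uniformly in $|\theta|\le\eta$, we have $P_\theta(\RR_1)=1-o(1)$.
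\end{lemma}

\begin{proof}
Let $\Omega_0$ be the event \eqref{eq:R1} with $K=1$. It has probability $1-o(1)$ by \eqref{eq:gauss} and a union bound. Fix $d$, a nonempty set $U$, and $s,s'\in[-1,1]^{n+1}$. We first show that, for $u>0$,
\begin{equation}\label{eq:tail}
P_\theta\Big(\Omega_0,\ U_d=U,\ \frac\ell6\Gamma_d(s,s')\ge2Z_d+u\Big)\le e^{-u}.
\end{equation}
Put $H_{ij}=-(\ell/3)s_is'_j\one\{i\in U\}$ and $H'=0$. For $\omega\in\Omega_0\cap\{U_d=U\}$, run \eqref{eq:flow} with the graph $G(\omega)$ until time $1/2$. Call the result $\omega'$. Lemma~\ref{lem:flow} applies with $\beta=1$, and Taylor's formula gives
\[
\psi(1/2)\ge\frac\ell6\Gamma_d(s,s')-2Z_d.
\]

The map $\omega\mapsto\omega'$ is injective, although it depends on the graph. Indeed, by \eqref{eq:presc}, each evaluated kernel entry changes by
\[
\frac{\delta\lambda p}{2d}(H_{ij}+H_{ji}),
\]
an amount that does not depend on $\omega$. Run the algorithm on $\omega'$ and subtract this amount from every answer. By induction on the number of evaluations, this reproduces the run on $\omega$. We recover $G(\omega)$, and then $\omega$ by reversing the flow.

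Change variables separately for each graph and sum over the disjoint images. This gives
\[
\int_{\Omega_0\cap\{U_d=U\}}e^{\psi(1/2)}\,dP_\theta\le1,
\]
and \eqref{eq:tail} follows from Markov's inequality.

Apply \eqref{eq:tail} with $u=3\ell|U|$ to all $d$, all $U$, and all sign vectors $s,s'$ on $U$, extended by zero. The total failure probability is at most $2\ell\sum_{j\ge1}(4n^{-2})^j=o(1)$. Outside the exceptional set, Grothendieck's inequality \eqref{eq:groth} gives
\[
Z_d\le|U_d|+2\big(12Z_d/\ell+18|U_d|\big).
\]
Thus $Z_d\le40|U_d|$.

Next apply \eqref{eq:tail} to all $d$ and all pairs of sets $U,V$, with $s=\pm y/\ell$, $s'_j=y_j\one\{j\notin V\}/\ell$ and $u=3\ell(|U|+|V|)$. The total failure probability is again $o(1)$. Taking $V=U_\infty$ gives the second bound in \eqref{eq:R2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:info}}

\emph{A map that preserves the transcript.} Let $\omega\in\RR_2$ and $|v|\le\varrho:=1/(480\ell)$. Keeping the graph $G(\omega)$ fixed, move the inputs according to
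\begin{equation}\label{eq:main}
\dot\phi_i=\bar y_iv,\qquad\dot b_i^d=-\frac{d\,y_i}{\delta p}\,M_i\phi_{I_i}^\top v\quad\text{for }i\in U_d,\ d\le p.
\end{equation}
For $j\in I_i$ and $i\in U_d$, the motion of input $i$ contributes
\[
\lambda y_i\ip v{\phi_j}+\frac{\lambda p\delta}d\ip{\dot b_i^d}{x_j^d}=0
\]
to the derivative of $k(x_i,x_j)$. The inputs in $U_\infty\cup\{0\}$ do not move. So the time-one map $\Psi_v$ preserves all evaluated entries, and therefore the transcript and the graph. In particular, it is injective.

To see that the flow exists, write $v=zu$ with $|u|=1$. At level $d$, \eqref{eq:main} is the system \eqref{eq:flow} run for time $z$, with
\[
H_{ij}=-\frac{20d}p\,y_i\ip u{\phi_j(0)},\qquad H'_{ij}=-\frac{20d}p\,y_i\bar y_j.
\]
By \eqref{eq:R1}, Lemma~\ref{lem:flow} applies with $\beta_d=240\,\ell\sqrt{d/p}$, and $\varrho\le1/(2\beta_d)$. The bounds \eqref{eq:stab} also give $\Psi_{-v}(\RR_1)\subset\RR_2$. Since $\Psi_v$ reverses $\Psi_{-v}$, we obtain $\RR_1\subset\Psi_v(\RR_2)$.

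For $|\theta|\le\eta$, define $F_\theta(v)=F_\theta(v;\omega)$ by
\[
e^{F_\theta(v)}=\frac{q_{\theta+v}(\Psi_v\omega)\,|\det D\Psi_v(\omega)|}{q_\theta(\omega)},
\]
where the derivative is taken with the graph fixed. Let $E_\theta$ denote expectation under $P_\theta$. A change of variables gives
\begin{equation}\label{eq:cov}
E_\theta[\one_{\RR_2\cap A}\,e^{F_\theta(v)}]\le P_{\theta+v}(A),\qquad E_\theta[\one_{\RR_2}\,e^{F_\theta(v)}]\ge P_{\theta+v}(\RR_1).
\end{equation}

\emph{Quadratic expansion.} The $\phi_i$ are translated, and different levels do not interact. With $\psi_d$ denoting $\psi$ at level $d$, we therefore have
\[
F_\theta(zu)=\sum_d\psi_d(z)+\sum_{i\in U_\infty}\Big(zy_i\ip u{\phi_i-y_i\theta}-\frac{z^2y_i^2}2\Big).
\]
By Lemma~\ref{lem:flow}, \eqref{eq:R2} and \eqref{eq:count}, for complex $|z|\le\varrho$ the second derivative in $z$ has modulus at most
\[
\sum_d\Big(480\,\beta_d^2|U_d|+1600\,\ell^2\frac dp(|U_d|+|U_\infty|)\Big)+\ell^2|U_\infty|\le C_1\ell^2\frac Qp=n_Q.
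\]
This defines $C_1$. Let $\zeta(\omega)$ and $-J(\omega)$ be the gradient and the Hessian of the smooth function $F_\theta$ at $0$. Then $\|J\|\le n_Q$. Taylor's formula and Cauchy's estimate give, for $|v|\le\varrho/2$,
\begin{align}
|F_\theta(v)-\ip\zeta v|&\le n_Q|v|^2/2,\label{eq:e2}\\
|F_\theta(v)-\ip\zeta v+\tfrac12\ip v{Jv}|&\le C\ell n_Q|v|^3.\label{eq:e3}
\end{align}

\emph{Proof of (i).} Use \eqref{eq:cov} and \eqref{eq:e2} at $\pm u/\sqrt{n_Q}$, where $|u|=1$. This yields
\[
E_\theta\big[\one_{\RR_2}\cosh(\ip\zeta u/\sqrt{n_Q})\big]\le e^{1/2},\qquad\text{so}\qquad E_\theta[\one_{\RR_2}\ip\zeta u^2]\le4n_Q.
\]
We may assume that $\sqrt{n_Q}\,|v|\le1$. Insert $e^F\ge1+F$ and \eqref{eq:e2} into \eqref{eq:cov} to get
\[
P_{\theta+v}(A)\ge P_\theta(A)-P_\theta(\RR_2^c)-2\sqrt{n_Q}\,|v|-n_Q|v|^2/2.
\]
Lemma~\ref{lem:reg} completes the proof of (i).

\emph{Proof of (ii).} Write $F=F_0$. The hypothesis gives $n_Q\eta^2\le8\sqrt p/\ell$. For $|v|\le\eta+n_Q^{-1/2}$, the right side of \eqref{eq:e3} is thus at most $C(\sqrt p\,\eta+1/\ell)$. By \eqref{eq:par}, this is $o(1)$.

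We first bound $|\zeta|$. For $|\theta|\le\eta$ and $|v|=n_Q^{-1/2}$, \eqref{eq:e3} gives
\[
F(\theta+v)\ge F(\theta)+\ip{\zeta-J\theta}v-1.
\]
Arguing as in (i) and summing over an orthonormal basis, we obtain $E_0[\one_{\RR_2}e^{F(\theta)}|\zeta-J\theta|^2]\le Cn_Qp$. Also $|J\theta|^2\le n_Qp$. Put
\[
\mathcal M=\RR_2\cap\{|\zeta|^2\le\ell n_Qp\}.
\]
Markov's inequality, both parts of \eqref{eq:cov} and Lemma~\ref{lem:reg} show that
\begin{equation}\label{eq:one}
E_0[\one_{\mathcal M}e^{F(\theta)}]=1-o(1)\qquad\text{uniformly in }|\theta|\le\eta.
\end{equation}

Now compare two prior variances. For $j=1,2$ put
\[
\Lambda_j=\one_{\mathcal M}\int_{|\theta|\le\eta}e^{F(\theta)}\,N(0,j\gamma^2I_p)(d\theta).
\]
Since $\eta^2=8\gamma^2p$ and $p\to\infty$, \eqref{eq:one} gives $E_0\Lambda_j\to1$.

Replace $F$ by its quadratic approximation and complete the square. On $\mathcal M$, the resulting Gaussian law has covariance at most $(2+o(1))\gamma^2I_p$, and its mean has norm $o(\gamma\sqrt p)$. It gives mass $1-o(1)$ to the ball $|\theta|\le\eta$. Uniformly on $\mathcal M$, therefore,
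\begin{align*}
\log\Lambda_j&=-\tfrac12\log\det(I+j\gamma^2J)+\tfrac12j\gamma^2\ip\zeta{(I+j\gamma^2J)^{-1}\zeta}+o(1)\\
&=\tfrac12j\gamma^2(|\zeta|^2-\tr J)+O(\ell\gamma^4n_Q^2p)+o(1).
\end{align*}
The error is $o(1)$ by hypothesis, and the main term is linear in $j$. Hence $\Lambda_1^2=(1+o(1))\Lambda_2$, which implies $E_0(\Lambda_1-1)^2\to0$. By \eqref{eq:cov},
\[
\int P_\theta(A)\,d\pi(\theta)\ge E_0[\one_A\Lambda_1]\ge P_0(A)-o(1).
\]
This proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put
\[
Q_1=\Big\lfloor\frac p{\ell^4\gamma^2}\Big\rfloor,\qquad Q_2=\Big\lfloor\frac{\sqrt p}{\ell^4\gamma^2}\Big\rfloor.
\]
By \eqref{eq:par}, these numbers exceed the thresholds in (i) and (ii) for a suitable $\kappa'$. Both satisfy $n_Q\ge\ell^4$. Let $\PP_\pi$ be the unconditional law of the shift model with $\theta\sim\pi$. We claim that
\begin{equation}\label{eq:halt}
\PP_\pi(\cost\le Q_1)<2/5.
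\end{equation}

Interrupt the algorithm when it asks for more than $Q_1$ evaluations. Given $\phi_0$, let $\theta'$ be the reflection of $\theta$ in the hyperplane orthogonal to $\phi_0$. This reflection preserves $\pi$ and changes the sign of $f_\theta(X_0)$. With probability $1-o(1)$ we have $|\theta-\theta'|\le\gamma\sqrt\ell$, and then
\[
\sqrt{n_{Q_1}}\,|\theta-\theta'|\le C/\sqrt\ell.
\]
By Proposition~\ref{prop:info}(i), halting with an output of the wrong sign is, up to $o(1)$, at least as likely as halting with the correct sign. If \eqref{eq:halt} failed, we would have
\[
\PP_\pi\big(\hat Yf_\theta(X_0)\le0\big)\ge1/5-o(1).
\]
The variable $f_\theta(X_0)/(\gamma\sqrt p)$ is asymptotically standard normal. Hence $|\hat Y-f_\theta(X_0)|\ge\gamma\sqrt p/10$ would hold with probability at least $0.11$. In the regression model this probability would be at least $0.1$. Some $f_\theta$ would then have risk at least $c\eta^2$, which contradicts \eqref{eq:par} and the assumed risk bound. This proves \eqref{eq:halt}.

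By \eqref{eq:halt}, there is a $\theta$ with $|\theta|\le\eta$ under which $\cost>Q_1$ has probability at least $3/5-o(1)$ in the regression model. This is (i).

For (ii), interrupt the algorithm at $Q_2$ evaluations instead. We have $n_{Q_2}\gamma^2\sqrt p\le C_1/\ell^2\le1/\ell$. Proposition~\ref{prop:info}(ii) and \eqref{eq:halt} give
\[
\PP_{f=0}(\cost\le Q_2)\le\PP_\pi(\cost\le Q_2)+o(1)\le2/5+o(1).
\]
This completes the proof.\qed

\appendix
\section{Some known inequalities}

\emph{Sample covariances.} Let $u_1,\dots,u_m$ be i.i.d.\ in a separable Hilbert space, with $\|u_1\|^2\le t$ for some $t\ge1$ and $\|\E[u_1\otimes u_1]\|\le2$. The operator Bernstein inequality \cite[Lemma~5]{DFH} gives absolute constants $c,C$ such that
\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\frac1m\sum_{i\le m}u_i\otimes u_i-\E[u_1\otimes u_1]\Big\|>x\Big)\le Ct\,e^{-cmx^2/t},\qquad0<x\le1.
\end{equation}

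\emph{Operator powers.} If $0\preceq A,A'\preceq I$ and $0<r\le r_1$, then
\begin{equation}\label{eq:power}
\|A^r-A'^r\|\le C_{r_1}\|A-A'\|^{\min(r,1)}.
\end{equation}
For $r\le1$ this is \cite[Theorem~X.1.1]{Bh}. For $r>1$ it follows from the binomial series of $x^r$ at $x=1$.

\emph{Gaussian matrices.} For $m'\le m$, the singular values $s_j$ of an $m\times m'$ standard Gaussian matrix satisfy \cite[Theorem~II.13]{DS}
\begin{equation}\label{eq:gauss}
\PP\big(\max_j|s_j-\sqrt m|>\sqrt{m'}+x\big)\le2e^{-x^2/2},\qquad x>0.
\end{equation}

\emph{Grothendieck's inequality.} For a real matrix $(\mu_{ij})$ and vectors $v_i,u_j$ in the unit ball of a real Hilbert space \cite{Kr},
\begin{equation}\label{eq:groth}
\sum_{i,j}\mu_{ij}\ip{v_i}{u_j}\le2\max_{s_i,s'_j\in\{-1,1\}}\sum_{i,j}\mu_{ij}s_is'_j.
\end{equation}
We apply it to complex vectors by identifying $\mathbb C^m$ with $\R^{2m}$.

\end{document}
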